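# THE TRAINED ORDER OF ACCURACY OF HYBRID NEURAL FIELDS: A BARRIER FOR GRADIENT DESCENT AND A LOCAL PRECONDITIONER THAT REMOVES IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid neural fields pair a local feature encoding with a small nonlinear decoder. Local Basis Neural Fields (LBNFs) of spacing $h$ and degree $p$ contain approximants whose derivatives of order $\nu$ are accurate to $O(h^{p+1-\nu})$. Whether training finds them was left open. We show that the answer depends on the optimizer. For $p\ge2$ and almost every frozen tanh decoder, gradient descent from zero features leaves an error of at least $ch^{-\nu}t^{-a}$ after $t\le h^{-b}$ steps, even with exact data. Any positive order of accuracy therefore costs polynomially many steps in $1/h$. With two feature channels, the error on a fixed ball is exactly of order $h^{-\nu}/t$, whatever the degree. The barrier also holds for multilinear and B-spline grids under minibatch training, and in the worst case for LBNFs with a jointly trained decoder. In contrast, one small preconditioning matrix per anchor gives the full order $p+1-\nu$, up to logarithms, in $O(\log(1/h))$ steps from values alone.

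## 1 INTRODUCTION

Neural fields for scientific data are fitted to values and then differentiated. The scalable ones are hybrid: a local encoding supplies features, and a small MLP decodes them. Their derivatives are known to be noisy (Chetan et al., 2025), and a natural response is to improve the encoding. LBNFs (Anonymous, 2027) do so by blending local polynomials, and they inherit the classical approximation orders.

However, that guarantee only says that accurate parameters exist. The convergence experiments in the same paper freeze the decoder and use Gauss–Newton, because Adam had difficulty reaching the predicted rates (its App. C.2). What a user needs is the order of accuracy of the *trained* field.

We identify an obstruction that arises from combining a local encoding with a nonlinear decoder. Many feature vectors decode to the same value. Early in training, different coefficients move at different speeds while the decoder's gradient turns. The features within one cell therefore end up spread along a level set of the decoder. The encoding cannot follow this curved set exactly, so the output oscillates at the scale of the anchors, with an amplitude independent of $h$. The loss is very flat in these directions, and gradient descent removes the oscillation slowly.

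Theorems 1–3 make this precise. After any polylogarithmic number of steps, the gradient error is at least $h^{-1+o(1)}$, so it diverges under refinement. Theorem 4 shows that a local change of optimizer restores the full order in the same model.

## 2 RELATED WORK

Chetan et al. (2025) document high-frequency noise in hybrid fields such as Instant-NGP (Müller et al., 2022) and correct it after training. Zhao et al. (2024) and Audia et al. (2025) study grid training through tangent kernels, and Dolean (2026) studies spectral bias and block preconditioning in local gated models. The obstruction proved here is of second order and disappears under linearization. The closest lower bounds show that overparameterization slows gradient descent for a single neuron (Xu & Du, 2023) and for matrix sensing (Xiong et al., 2024). Our splitting into fast and slow variables resembles the analysis of quartic growth by Davis et al. (2024). Those works do not treat spatial refinement or derivatives, and we know of no earlier bounds on the refinement order reached by gradient descent through a nonlinear decoder. Our preconditioner is the lumped mass matrix of Schweitzer (2013); its role in nonlinear training is the new part. We also borrow the use of complex singularities of tanh networks from Fefferman (1994), and exponential weights from Combes & Thomas (1973).

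## 3 METHODS

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $f\in C^{p+1}(\overline\Omega)$. A hybrid field with anchors $a_i$ is

$$\hat f(x)=D_\theta(z(x)),\qquad z(x)=\sum_{i,\alpha}\varphi_{i,\alpha}(x)B_{i,\alpha},\qquad B_{i,\alpha}\in\mathbb R^F .$$

Let $B_i$ have rows $B_{i,\alpha}$, and let $\mathcal L_t=\frac12\int(\hat f-f)^2\,d\mu_t$. Training starts from $B=0$, $\theta=\theta_0$, and iterates

$$B_i\leftarrow B_i-\eta P_i\nabla_{B_i}\mathcal L_t,\qquad \theta\leftarrow\theta-\eta\lambda\nabla_\theta\mathcal L_t. \tag{1}$$

The sampling measures $\mu_t$ give mass $O(h^d)$ to each ball of radius $h$. The matrices $P_i$ are symmetric with eigenvalues $\asymp h^{-d}$, which compensates for the volume of a cell. We take $\lambda\in[0,1]$, and $\lambda=0$ freezes the decoder. The field after $t$ steps is $\hat f_t$.

Throughout, $\eta$ is any fixed step size below a threshold independent of $h$, and $h$ is sufficiently small. Constants may depend on the fixed data, but not on $h$ or $t$.

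### 3.1 MODEL DESIGN

**Encoders.** An *LBNF* has

$$\varphi_{i,\alpha}(x)=w_i(x)\big((x-a_i)/h\big)^\alpha,\qquad|\alpha|\le p,$$

where the $w_i$ are Gaussians of bandwidth $\kappa h$, normalized to sum to one. This is the model of Theorem 1 in Anonymous (2027). It is *uniform* if its anchors are $h\mathbb Z^d\cap\overline\Omega$. A *feature grid* has one tensor-product B-spline of degree $p\ge1$ per anchor, with knots in $h\mathbb Z^d$. The case $p=1$ is multilinear interpolation.

**Decoders.** The decoder is a tanh MLP of any depth with affine output. Its first layer has width at least $F\ge2$. Write $D_\theta(z)=G_\theta(\tanh(Wz+\beta))$ and

$$D=D_{\theta_0},\qquad y_0=D(0),\qquad g=\nabla D(0),\qquad H=\nabla^2D(0).$$

We call the decoder *generic* if, at $\theta_0$:

1. $W$ is injective.
2. $g$ and $Hg$ are linearly independent.
3. Replacing any nonempty set of coordinates of $\tanh\beta$ by any signs $\pm1$ changes the value of $G$.

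Almost every $\theta_0$ is generic, because these conditions exclude the zero sets of finitely many nonzero analytic functions. For condition 2, a witness is an increasing function of $\tanh(z_1+1)+\tanh z_2$. For each pattern in condition 3, let $G$ be strictly monotone in one replaced coordinate and independent of the others.

A generic decoder is *definite* if $H$ is positive or negative definite on $g^\perp$. An increasing function of $\sum_j\tanh(z_j+1)$ has such a Hessian. Hence definite decoders form a nonempty open set for every $F$, and a set of full measure for $F=2$.

**Targets.** We call $f$ *admissible* if it is nonconstant and equals $y_0$ somewhere in $\Omega$. Every nonconstant target is admissible when the output bias is set so that $y_0$ is the mean of $f$.

### 3.2 FEATURE MEMORY AND DECODER RIGIDITY

In this subsection $h=1$, the domain is $\mathbb R^d$, and the anchors are $\mathbb Z^d$. Suppose the $P_i$ are diagonal, with entries $P_k$ indexed by $k=(i,\alpha)$. Consider the linear iteration that fits the constant $1$ from $u_0=0$:

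$$\rho_t=1-\sum_ku_{t,k}\varphi_k,\qquad u_{t+1,k}=u_{t,k}+\eta|g|^2P_k\int\varphi_k\rho_t\,d\mu_t .$$

Define the squared residual accumulated by coefficient $k$:

$$S_{t,k}=\eta P_k\sum_{s<t}\int\varphi_k\rho_s^2\,d\mu_s .$$

**Lemma 1** (Feature memory). *For a generic decoder there is $C_1$ with the following property. Let $\varepsilon^2\le\sigma\le|\varepsilon|\le(C_1T^{C_1})^{-1}$ and $|f-y_0-\varepsilon|\le\sigma$. Train $B$ by (1), using any prescribed decoders with $|\theta_t-\theta_0|\le\sigma$. Then there is $v\in\mathbb R^F$ with $|v|\le C_1$ such that, for all $k$ and $t\le T$,*

$$|B_{t,k}|\le C_1T^{C_1}|\varepsilon|,\qquad |v\cdot B_{t,k}+\varepsilon^2S_{t,k}|\le C_1T^{C_1}|\varepsilon|\sigma .$$

*Proof sketch.* One can choose $v$ so that $v\cdot\nabla D$ equals the residual to leading order. The update in direction $v$ then integrates a square. See Appendix A.2.

Let $Q=[0,1]^d$. Let $V$ be either the span of the periodic LBNF functions $\varphi_\alpha=\sum_i\varphi_{i,\alpha}$, or the polynomials of degree at most $p$ in each variable. We use the basis $\varphi_\alpha$ in the first case and monomials in the second. Both contain $1$. For $z\in V^F$, let $X(z)$ be the Euclidean norm of the coefficients of the nonconstant basis functions. Put

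$$[u]_0=\Big\|u-\int_Qu\Big\|_{L^2(Q)},\qquad [u]_\nu=\|\nabla^\nu u\|_{L^2(Q)}\quad(\nu\ge1).$$

**Lemma 2** (Decoder rigidity). *For a generic decoder there are $c>0$ and $k\ge1$ such that*

$$[D_\theta\circ z]_\nu\ge cX(z)^k,\qquad 0\le\nu\le p,$$

*for all $(z,\theta)$ near $(0,\theta_0)$. In the periodic case, with a definite decoder and $\theta=\theta_0$, one can take $k=2$.*

*Proof sketch.* Continuing nonconstant features to a complex pole, or to infinity, saturates some neurons. By condition 3 the output cannot stay constant. The Łojasiewicz inequality makes this quantitative. See Appendix A.3.

### 3.3 TRAINING PROPERTIES

**Theorem 1** (Order barrier for LBNFs). *Consider a uniform LBNF with $p\ge2$ and a generic decoder. Let $\mu_t$ be Lebesgue measure and let $P_i=h^{-d}\Lambda$, where $\Lambda$ is any positive diagonal matrix.*

*(a) Let $\lambda=0$. For every admissible $f$ there are $a,b,c>0$ such that*

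$$\|\nabla^\nu(f-\hat f_t)\|_{L^2(\Omega)}\ge c\,h^{-\nu}t^{-a},\qquad 0\le\nu\le p,\quad1\le t\le h^{-b}. \tag{2}$$

*(b) For any $\lambda\in[0,1]$ and $\delta_0>0$, (2) holds for the supremum over targets with $\|f-y_0\|_{C^{p+1}}\le\delta_0$.*

*Proof sketch.* The basis function of a squared coordinate is nonnegative, so its coefficient acquires a memory that cannot cancel. Rigidity turns this into output error. See Appendix A.4.

The next theorem identifies the rate $1/t$.

**Theorem 2** (The $1/t$ law). *In the setting of Theorem 1(a), there are $b,c>0$ for which the following hold.*

*(a) For $1\le T\le h^{-b}$, we have $\sum_{t<T}\|f-\hat f_t\|_{L^\infty(\Omega)}\ge c\log T$.*

*(b) If the decoder is definite, there is a ball $\Omega'\subset\Omega$, independent of $h$, such that*

$$\|\nabla^\nu(f-\hat f_t)\|_{L^2(\Omega')}\asymp \frac{h^{-\nu}}{t},\qquad0\le\nu\le p,\quad1\le t\le h^{-b}.$$

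*Proof sketch.* After a short transient, the residual is $O(X^2)$ and each step changes $X$ by $O(X^3)$. In the definite case, $X^2\asymp1/t$. See Appendix A.5.

For feature grids, the randomness of minibatches produces the same effect.

**Theorem 3** (Order barrier for feature grids). *Consider a feature grid with a generic frozen decoder, $P_i=h^{-d}$, and an admissible target. Fix an integer $\ell\ge p+1$ and $q\in(0,1)$. At each step, include each point of $(h/\ell)\mathbb Z^d\cap\Omega$ in the batch independently with probability $q$, giving it weight $(h/\ell)^d/q$. There are $a,b,c,t_0>0$ such that, with probability tending to one as $h\to0$, the bound in (2) holds for all $\nu\le p$ and $t_0\le t\le h^{-b}$.*

*Proof sketch.* If neighboring coefficients always had equal memories, ergodicity would make the memory deterministic. Two explicit batch histories rule this out. See Appendix A.6.

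To remove the barrier, let $m_i(x)$ be the vector of monomials $((x-a_i)/h)^\alpha$, $|\alpha|\le p$, and define the moment matrix

$$M_i=\int w_i\,m_im_i^\top\,d\mu .$$

It is computed once, and has size $20\times20$ for cubics in three dimensions. Assume $M_i\succeq ch^dI$. For quasi-uniform anchors this holds for Lebesgue measure, and for volume-weighted voxel grids whose spacing is a sufficiently small multiple of $h$. Indeed, $w_i\ge c$ on a cube in $\Omega$ of side comparable to $h$ near $a_i$.

If $g\ne0$, the values of $D$ along its gradient curve through $0$ form an open interval $J\ni y_0$.

**Theorem 4** (Full order from values alone). *Consider an LBNF of any degree $p$, with quasi-uniform anchors in $\overline\Omega$ of fill distance $\asymp h$. Let $\mu_t=\mu$ and $P_i=M_i^{-1}$. Suppose $g\ne0$ and $f(\overline\Omega)\subset J$. There is $\lambda_0>0$ such that, for each $\lambda\le\lambda_0$ and some $b,c,C>0$,*

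$$\|\nabla^\nu(f-\hat f_t)\|_{L^\infty(\Omega)}\le C\big(e^{-ct}+t^Ch^{p+1-\nu}\big),\qquad0\le\nu\le p,\quad1\le t\le h^{-b}.$$

*The constants are uniform over targets with bounded $C^{p+1}$ norm and range in a fixed compact subset of $J$.*

*Proof sketch.* The update becomes a quasi-interpolant that reproduces polynomials. Training then follows a pointwise iteration that is smooth in $x$ and converges geometrically. See Appendix A.7.

Thus $O(\log(1/h))$ steps give error $h^{p+1-\nu}\log^{O(1)}(1/h)$. For small $\delta_0$ and $\lambda$, this covers the class of targets on which Theorem 1(b) shows that diagonal learning rates fail.

## 4 DISCUSSION AND CONCLUSION

The order that a hybrid field reaches in logarithmically many steps depends on its optimizer as well as its encoder. With the same model, data and initialization, diagonal learning rates give order zero, while local moment matrices give order $p+1$.

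The lower bounds concern zero initial features, fixed uniform anchors and constant step sizes. They do not cover Adam, momentum or hashing, and they do not exclude convergence after longer training. For a jointly trained decoder, the lower bound is a worst case over targets. We have not estimated the constants, so the size of the effect at practical resolutions remains an experimental question.

## REFERENCES

Anonymous. Local basis neural fields: Scalable scientific signal fitting with explicit order of accuracy for values and derivatives. Submitted to ICLR, 2027.

S. Audia, S. Feizi, M. Zwicker, and D. Manocha. How learnable grids recover fine detail in low dimensions. arXiv:2504.13412, 2025.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

A. Chetan, G. Yang, Z. Wang, S. Marschner, and B. Hariharan. Accurate differential operators for hybrid neural fields. *CVPR*, 2025.

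J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.

V. Dolean. Spectral bias reduction in local gated architectures. arXiv:2611.10700, 2026.

C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.*, 10, 1994.

T. Müller, A. Evans, C. Schied, and A. Keller. Instant neural graphics primitives with a multiresolution hash encoding. *ACM Trans. Graph.*, 41, 2022.

M. A. Schweitzer. Variational mass lumping in the partition of unity method. *SIAM J. Sci. Comput.*, 35, 2013.

N. Xiong, L. Ding, and S. Du. How over-parameterization slows down gradient descent in matrix sensing. *ICLR*, 2024.

W. Xu and S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.

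Z. Zhao, F. Fan, W. Liao, and J. Yan. Grounding and enhancing grid-based models for neural fields. arXiv:2403.20002, 2024.

## A PROOFS OF TRAINING RESULTS

### A.1 NOTATION AND AUXILIARY RESULTS

Constants $c,C>0$ are independent of $h,t,T,\varepsilon$ and may change between lines. For both encoders, each ball of radius $h$ contains $O(1)$ anchors, and

$$|\nabla^\nu\varphi_{i,\alpha}(x)|\le Ch^{-\nu}e^{-3|x-a_i|/h},\qquad\nu\le p. \tag{3}$$

For Gaussians this follows from the quotient rule, since the normalizing sum is bounded below. Write $\Theta=(B,\theta)$ and $\|\Theta\|=\sup_i|B_i|+|\theta|$. Let $\Psi_t$ denote one step of (1).

**Shadowing.** *Fix a bounded set of parameters, and let $\eta$ be small in terms of it. Let $\tilde\Theta_0=\Theta_0,\tilde\Theta_1,\dots,\tilde\Theta_T$ lie in this set and have residuals $\tilde r_t$. Suppose*

$$\|\tilde\Theta_{t+1}-\Psi_t(\tilde\Theta_t)\|\le\delta,\qquad\sum_{t<T}\|\tilde r_t\|_\infty\le A .$$

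*Put $\Gamma=CT^{d+2}e^{CA}$. If $\Gamma^2\delta\le1$, then $\|\Theta_t-\tilde\Theta_t\|\le\Gamma\delta$ for $t\le T$. The same holds, also on $\mathbb R^d$, when the $\theta_t$ are prescribed.*

*Proof.* The iteration is gradient descent in the Hilbert norm

$$\|\Theta\|_*^2=\sum_i\operatorname{tr}(B_i^\top P_i^{-1}B_i)+|\theta|^2/\lambda,$$

where $\theta$ is omitted if it is frozen or prescribed. By (3), $\int|z|^2d\mu_t\le Ch^d\sum_i|B_i|^2$. So the Hessian at $\tilde\Theta_t$ is a bounded positive semidefinite Gauss–Newton term plus a term of norm $O(\|\tilde r_t\|_\infty)$. Hence $\Psi_t'(\tilde\Theta_t)$ has Hilbert norm at most $1+C\|\tilde r_t\|_\infty$.

Its $B$-to-$B$ block obeys the same bound and has entries $O(e^{-2|a_i-a_j|/h})$. Fix an anchor $a_l$ and conjugate this block by the weights $e^{|a_i-a_l|/(hT)}$. Since $|e^{s/T}-1|\le|s|e^{|s|}/T$, Schur's test shows that it changes by $O(1/T)$. Products of consecutive blocks therefore have entries at most $Ce^{CA}e^{-|a_i-a_l|/(hT)}$. Their supremum operator norm is at most

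$$CT^de^{CA}. \tag{4}$$

In the full linearized evolution, the Hilbert estimate bounds the $\theta$-component by $Ce^{CA}$ times the initial supremum norm. Treat this component as a forcing term for $B$. By (4), the full propagator has supremum norm at most $\Gamma_0=CT^{d+1}e^{CA}$.

By (3), $\Psi_t$ has bounded second derivatives in the supremum norm on bounded sets. Variation of constants gives

$$\|\Theta_t-\tilde\Theta_t\|\le T\Gamma_0\Big(\delta+C\max_{s<t}\|\Theta_s-\tilde\Theta_s\|^2\Big).$$

Since $(\Gamma\delta)^2\le\delta$, induction finishes the proof. □

**The cell problem.** Take the LBNF of Theorem 1 on $\mathbb R^d$, with $h=1$ and constant target $y=y_0+\varepsilon$. All anchors carry equal coefficients, so $z_t=\sum_\alpha z_{t,\alpha}\varphi_\alpha$ and

$$z_{t+1,\alpha}=z_{t,\alpha}-\eta\Lambda_\alpha\int_Q\varphi_\alpha r_t\nabla D_{\theta_t}(z_t),\qquad r_t=D_{\theta_t}(z_t)-y. \tag{5}$$

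**Transfer.** *There is $b_0>0$ with the following property. In the setting of Theorem 1, let $x_0$ be an anchor at distance at least $2\sqrt h$ from $\partial\Omega$. Run (5) with $y=f(x_0)$ and the decoders of the actual run. Suppose $T\le h^{-b_0}$, that $|z_t|,|\theta_t-\theta_0|\le1$ for $t\le T$, and that $\sum_{t<T}\|r_t\|_\infty\le b_0\log(1/h)$. Then*

$$\|(\hat f_t-f)(x_0+h\,\cdot)-r_t\|_{C^p(Q)}\le h^{1/4},\qquad t\le T. \tag{6}$$

*Proof.* Let $B^\flat_t$ be the run on $\mathbb R^d$ with anchors $h\mathbb Z^d$ and the same decoders. Its target equals $f$ within distance $\sqrt h$ of $x_0$, and equals $y$ elsewhere.

The integrand $(D_\theta(z)-f)\nabla D_\theta(z)$ is bounded and globally Lipschitz in $z$. In particular, both runs have coefficients $O(t)$. Within distance $\sqrt h$ of $x_0$, the extra anchors and the changed normalization contribute $O(te^{-c/\sqrt h})$ to the features and their scaled derivatives. Put

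$$E_t=\sup_ie^{-|a_i-x_0|/h}|B_{t,i}-B^\flat_{t,i}|,$$

the supremum being over the actual anchors. Apply (3) to anchors within $\sqrt h/2$ of $x_0$, and the bound $O(t)$ to the others. This gives

$$E_{t+1}\le CE_t+C(1+t)e^{-c/\sqrt h}.$$

Thus $E_t\le\sqrt h$ for $t\le h^{-1/4}$.

The periodic solution satisfies the recursion for $B^\flat$ with defect $O(\sqrt h)$. By shadowing, the two differ by $O(h^{1/2-Cb_0})$. Finally, (3) converts these coefficient bounds into scaled $C^p$ bounds on the cell, and $f(x_0+h\,\cdot)-y=O(h)$ in $C^p(Q)$. □

**Choice of cells.** If $f$ is admissible, then $|f-y_0|$ takes every sufficiently small positive value along a fixed segment in $\Omega$. Since $f$ is Lipschitz, for each small $e>0$ there is a ball $\mathcal B(e)$ of radius $ce$, at distance at least $c$ from $\partial\Omega$, on which $e/2\le|f-y_0|\le e$.

### A.2 PROOF OF LEMMA 1

*Proof.* The argument for (4), applied to the linear iteration, gives $|u_{t,k}|\le CT^{d+1}$. Put $\tilde B_{t,k}=\varepsilon u_{t,k}g/|g|^2$. Its features are $\varepsilon(1-\rho_t)g/|g|^2$, and its residual is $-\varepsilon\rho_t+O(T^C\sigma)$. It therefore satisfies (1) with defect $O(T^C\sigma)$.

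For large $C_1$, shadowing applies with $A\le1$ and gives $B_t=\tilde B_t+O(T^C\sigma)$. This proves the first bound. It also gives

$$\hat f_t-f=-\varepsilon\rho_t+O(T^C\sigma),\qquad \nabla D_{\theta_t}(z_t)=g+\varepsilon(1-\rho_t)\frac{Hg}{|g|^2}+O(T^C\sigma).$$

By condition 2 there is $v_0\perp g$ with $v_0\cdot Hg=|g|^2$. For $v=v_0-\varepsilon g/|g|^2$ we obtain

$$v\cdot\nabla D_{\theta_t}(z_t)=-\varepsilon\rho_t+O(T^C\sigma).$$

Consequently,

$$v\cdot(B_{t+1,k}-B_{t,k})=-\varepsilon^2\eta P_k\int\varphi_k\rho_t^2\,d\mu_t+O(T^C|\varepsilon|\sigma).$$

Summing over $t$ proves the second bound. □

### A.3 PROOF OF LEMMA 2

*Proof.* **Poles of periodic features.** Let $\psi(s)=e^{-s^2/2\kappa^2}$ and $\vartheta(s)=\sum_{l\in\mathbb Z}\psi(s-l)$. The Gaussian weights factor over coordinates. So, on an axis-parallel line, a periodic feature has the form

$$u(s)=\sum_l\frac{\psi(s-l)}{\vartheta(s)}\,U(s-l)$$

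with $U$ a real polynomial.

Put $\tau=2\pi\mathrm i\kappa^2$. Each quotient $\psi(s-l)/\vartheta(s)$ is $\tau$-periodic. By Jacobi's triple product, $\vartheta$ has a simple zero at each $s_n=(1+\tau)/2+n\tau$. The residue of $u$ there is

$$\frac1{\vartheta'(s_0)}\sum_l\psi(s_0-l)\,U(n\tau+s_0-l)=-\kappa^2U'(n\tau)+O(n^{\deg U-2}). \tag{7}$$

Here we expanded $U$ about $n\tau$ and used $\vartheta(s_0)=0$ and $\sum_l(s_0-l)\psi(s_0-l)=-\kappa^2\vartheta'(s_0)$.

If $U$ is nonconstant, $u$ therefore has a pole at $s_n$ for all large $n$. In particular the $\varphi_\alpha$ are linearly independent in one dimension, and hence, as tensor products, in every dimension.

**Constant output forces constant features.** Suppose $[D_\theta\circ z]_\nu=0$. Then $D_\theta\circ z$ is a polynomial on $Q$. It is analytic and bounded on $\mathbb R^d$, so it is constant, with value near $y_0$.

Suppose $z$ is nonconstant. Restrict it to an axis-parallel line through $Q$ on which it is nonconstant. By condition 1, some of the preactivations $u_j=(Wz+\beta)_j$ are nonconstant. The others are constants near $\beta_j$. We find a path along which the output stays constant while $\tanh u_j\to\pm1$ for every nonconstant $u_j$.

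In the polynomial case, let $s\to+\infty$ along the line.

In the periodic case, continue the network into $\mathbb C$, one neuron at a time. Each preactivation is holomorphic off a closed countable set and is real on $\mathbb R$. The points where it meets a pole of tanh are discrete in its domain. So the output is holomorphic off a closed countable set. The complement of this set is connected, and the output is constant there.

Choose a common pole $s_n$ of the nonconstant $u_j$. All but countably many rays into $s_n$ avoid the exceptional set and satisfy $\operatorname{Re}u_j\to\pm\infty$ for each of them. Any such ray is the required path.

The first-layer output converges along the path to a real vector, near which $G_\theta$ is holomorphic. By condition 3 and continuity, the value of $G_\theta$ at that vector is bounded away from $y_0$ when $(z,\theta)$ is close to $(0,\theta_0)$. This is a contradiction, so $X(z)=0$.

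**The quantitative bound.** We use the Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4). If $F_1,F_2$ are real analytic near a closed ball, and $F_2$ vanishes at every zero of $F_1$ in that ball, then $|F_1|\ge c|F_2|^k$ on the ball for some $c,k>0$. Apply this with $F_1=[D_\theta\circ z]_\nu^2$ and $F_2=X(z)^2$.

**The definite case.** Periodic functions satisfy $[u]_\nu\ge[u]_0$, so it suffices to treat $\nu=0$. Write $z=\bar z+\zeta$, where $\bar z$ is the coefficient of $1$. Then

$$D(z)=D(\bar z)+\nabla D(\bar z)\cdot\zeta+\tfrac12\zeta\cdot\nabla^2D(\bar z)\zeta+O(X^3). \tag{8}$$

Suppose $[D\circ z]_0=o(X^2)$ along a sequence $z\to0$. Pass to a subsequence on which $\zeta/X\to\zeta_*$, which is nonconstant. Dividing (8) by $X$ shows that $g\cdot\zeta_*=0$. Dividing by $X^2$ and projecting off $V$ shows that $\zeta_*\cdot H\zeta_*\in V$.

By definiteness, $\sum_ju_j^2\in V$ for some real $u_j\in V$ that are not all constant. Restrict to an axis-parallel line on which one of them is nonconstant. By (7), the coefficient of the double pole at $s_n$ has the same leading term in $n$ as $\kappa^4\sum_jU_j'(n\tau)^2$. This term is nonzero because the $U_j$ have real coefficients. But elements of $V$ have at most simple poles at $s_n$, a contradiction. □

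### A.4 PROOF OF THEOREM 1

*Proof.* Take $\alpha=(2,0,\dots,0)$. Since $\varphi_{i,\alpha}\ge0$ and $\rho_0=1$, we have $S_{t,(i,\alpha)}\ge S_{1,(i,\alpha)}=c>0$ for all $t\ge1$. Lemma 1 therefore gives, for the cell problem,

$$X(z_t)\ge c\varepsilon^2,\qquad|z_t|\le CT^{C_1}|\varepsilon|,\qquad1\le t\le T, \tag{9}$$

whenever $T^{C_1}\sigma/|\varepsilon|$ is sufficiently small.

(a) Given $T$, let $e=c_1T^{-C_1-1}$ with $c_1$ small. For an anchor $x_0\in\mathcal B(e)$, put $\varepsilon=f(x_0)-y_0$ and $\sigma=\varepsilon^2$. By (9) and Lemma 2,

$$[r_T]_\nu\ge ce^{2k},\qquad\sum_{t<T}\|r_t\|_\infty\le C .$$

If $b$ is small and $T\le h^{-b}$, then (6) applies and $h^{1/4}\ll e^{2k}$. The cell $x_0+hQ$ thus contributes at least $ch^{d-2\nu}e^{4k}$ to the squared error. There are at least $c(e/h)^d$ such cells. This proves (2) with $a=(C_1+1)(2k+d/2)$.

(b) Fix $x_*\in\Omega$ and a smooth compactly supported $\chi$ that equals $1$ on the unit ball. Take

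$$f=y_0+\varepsilon\chi\big((\cdot-x_*)/\varrho\big),\qquad\varepsilon=\delta_1\varrho^{p+1},\qquad\varrho=c_2T^{-C_2},$$

with $\delta_1,c_2$ small and $C_2$ large. Then $\|f-y_0\|_{C^{p+1}}\le\delta_0$.

Shadowing the constant sequence $\Theta_0$, whose defect is $O(\varepsilon)$, keeps the run within distance $1$ of $\Theta_0$ up to time $T$. The Hessian is bounded there in $\|\cdot\|_*$, so the loss decreases. By Cauchy–Schwarz,

$$|\theta_t-\theta_0|\le CT\|f-y_0\|_{L^2}\le CT\varepsilon\varrho^{d/2}.$$

Hence (9) holds with $\sigma=\max(\varepsilon^2,CT\varepsilon\varrho^{d/2})$. Apply Lemma 2 and (6) to the cells within distance $\varrho/2$ of $x_*$. The error at time $T$ is at least $ch^{-\nu}\varrho^{d/2}\varepsilon^{2k}$, which has the form (2). □

### A.5 PROOF OF THEOREM 2

*Proof.* Consider (5) with a frozen decoder and small $\varepsilon\ne0$. Here $\|r\|$ denotes the $L^2(Q)$ norm, which decreases along the iteration. Put

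$$X_t=X(z_t),\qquad Y_\alpha=\int_Q\varphi_\alpha r,\qquad|Y|^2=\sum_\alpha\Lambda_\alpha Y_\alpha^2 .$$

We claim that, while $z_t$ lies in a small fixed neighborhood $\mathcal U$ of $0$,

$$\|r_t\|_{C^p}\le C(|Y_t|+X_t^2), \tag{10}$$

$$|z_{t+1}-z_t|\le C(|Y_t|+X_t\|r_t\|), \tag{11}$$

$$|Y_{t+1}|\le(1-\gamma)|Y_t|+CX_t\|r_t\| \tag{12}$$

for some $\gamma>0$.

By Taylor expansion, $r$ is within $O(X^2)$ of $V$ in $C^p$, and an element of $V$ is controlled by its moments. This gives (10). With $g'=\nabla D(\bar z)$, the increment of $z_\alpha$ is $-\eta\Lambda_\alpha Y_\alpha g'+O(X\|r\|)$. This gives (11). If $\mathsf G$ is the Gram matrix of the $\varphi_\alpha$, it also gives

$$Y_{t+1}=(I-\eta|g'|^2\mathsf G\Lambda)Y_t+O\big(X_t\|r_t\|+(X_t+|Y_t|)|Y_t|\big).$$

Since $\mathsf G$ is positive definite, the matrix is a strict contraction in our norm. This gives (12).

**The slow region.** By (10) and (12), there is $C_*$ such that

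$$|Y_{t+1}|\le(1-\gamma/4)\max(|Y_t|,C_*X_t^3).$$

Call $\{|Y|\le C_*X^3\}$ the slow region. In it,

$$\|r_t\|_{C^p}\le CX_t^2,\qquad|z_{t+1}-z_t|\le CX_t^3. \tag{13}$$

For small $\mathcal U$, (13) implies $X_{t+1}^3\ge(1-\gamma/4)X_t^3$. So the slow region is invariant while $z_t\in\mathcal U$, and outside it $|Y_t|$ contracts geometrically.

Let $t_1=\lceil\log^2|\varepsilon|\rceil$. By (9),

$$c\varepsilon^2\le X_t\le|z_t|\le|\varepsilon|^{3/4},\qquad1\le t\le t_1 .$$

Since $(1-\gamma/4)^{t_1}\ll\varepsilon^6$, the iterate is in the slow region at time $t_1$.

**Part (a).** Put $A_t=\sum_{s<t}\|r_s\|_\infty$ and $X^\pm=X\pm C'|Y|$, with $C'$ large. By (11) and (12),

$$X^+_{t+1}\le X^+_t+CX_t\|r_t\|,\qquad X^-_{t+1}\ge X^-_t-CX_t\|r_t\|.$$

In the slow region $X^\pm\asymp X$, so $|\log(X_t/X_{t_1})|\le C+CA_t$.

Fix a small $c_3$. As long as $A_t\le c_3\log(1/|\varepsilon|)$, we get $|\varepsilon|^3\le X_t\le|\varepsilon|^{1/2}$. Summing (12) and then (11) gives $|z_t-z_{t_1}|\le C|\varepsilon|^{1/2}\log(1/|\varepsilon|)$. By induction, the iterates stay in $\mathcal U$ throughout this period.

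Lemma 2 then gives $\|r_t\|_\infty\ge c|\varepsilon|^{3k}$. Hence $A_t$ first exceeds $c_3\log(1/|\varepsilon|)$ at a time $T'\le|\varepsilon|^{-3k-1}$.

For large $T\le h^{-b}$, choose an anchor $x_0\in\mathcal B(2T^{-1/(3k+1)})$ and put $\varepsilon=f(x_0)-y_0$. Then $T'\le T$ and $A_{T'}\asymp\log T$. For small $b$, (6) applies up to time $T'$, and

$$\sum_{t<T}\|f-\hat f_t\|_\infty\ge A_{T'}-Th^{1/4}\ge c\log T .$$

For bounded $T$, the term $t=0$ suffices.

**Part (b).** In the slow region, Lemma 2 and (13) give $\|r\|\asymp X^2$. Write $z=\bar z+\zeta$ and $r^0=D(\bar z)-y$. By (8) and linear independence, both $r^0$ and $g'\cdot\zeta$ are $O(X^2)$. Consider the direction

$$\xi=\zeta+(2r^0+g'\cdot\zeta)\,g'/|g'|^2\in V^F .$$

It has size $O(X)$, and (8) gives $\nabla D(z)\cdot\xi=2r+O(X^3)$. The derivative of the loss along $\xi$ is therefore at least $\|r\|^2$. So the gradient has norm at least $c\|r\|^{3/2}$, and the descent inequality yields

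$$\|r_{t+1}\|^2\le\|r_t\|^2-c\|r_t\|^3 .$$

It follows that $X_t^2\le C(|\varepsilon|^{-1}+t-t_1)^{-1}$. By (13), the total movement after $t_1$ is $O(|\varepsilon|^{1/2})$, so the iterates never leave $\mathcal U$. In the other direction, (13) gives $X_{t+1}^{-2}\le X_t^{-2}+C$.

Now fix a small $e$. Uniformly for $e/2\le|\varepsilon|\le e$ and $t\ge1$, we have shown that

$$[r_t]_\nu\ge c/t,\qquad\|r_t\|_{C^p}\le C/t .$$

In particular $A_T\le C\log(2T)$, so (6) applies for $T\le h^{-b}$. Let $\Omega'$ be the ball concentric with $\mathcal B(e)$ of half its radius. Summing over the cells contained in $\Omega'$ gives the lower bound. Summing over those that meet $\Omega'$ gives the upper bound. □

### A.6 PROOF OF THEOREM 3

*Proof.* First take $h=1$ and work on $\mathbb R^d$. Put $\omega=\eta|g|^2/(q\ell^d)$, with $\eta$ so small that $\omega\ell^d\le1/2$. Let $\xi_t=1-u_t$, so that $\rho_t=\sum_i\xi_{t,i}\varphi_i$. Then

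$$\xi_{t+1}=(I-K_t)\xi_t,\qquad(K_t)_{ij}=\omega\sum_{x\in\text{batch }t}\varphi_i(x)\varphi_j(x).$$

The matrix $K_t$ is banded and positive semidefinite, with row sums at most $1/2$. The sample points in a cell determine the polynomial piece there, and B-splines are locally linearly independent. Hence $\mathbb EK_t\succeq cI$, and

$$\mathbb E\|(I-K_t)\xi\|_2^2\le(1-c)\|\xi\|_2^2\qquad(\xi\in\ell^2).$$

Information travels a bounded distance per step. So the increasing limit $S_{\infty,0}=\lim_tS_{t,0}$ satisfies

$$\mathbb E\big[S_{\infty,0}-S_{n,0}\mid\text{first }n\text{ batches}\big]\le C\sum_{s\ge0}(1-c)^s\sum_{|l|\le C(s+1)}\xi_{n,l}^2\le C\sum_le^{-c|l|}\xi_{n,l}^2. \tag{14}$$

In particular it is finite almost surely.

Suppose that $S_{\infty,0}=S_{\infty,j}$ almost surely for every coordinate unit vector $j$. Then $S_{\infty,0}$ is a shift-invariant function of an i.i.d. field. By ergodicity it is almost surely a constant $s_*$.

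Fix $m\in\{1,2\}$ and choose $m$ sample positions in a cell. Condition on the event that, within distance $R$ of the origin, the first $n$ batches consist of exactly these positions in every cell. This event has positive probability. On it, $\xi_{s,l}=(1-m\omega)^s$ for $s\le n$ and $|l|\le R-Cn$, while $|\xi_{n,l}|\le2^n$ everywhere. Using (14), let $R\to\infty$ and then $n\to\infty$. We obtain

$$|g|^2s_*=\sum_{s\ge0}m\omega(1-m\omega)^{2s}=\frac1{2-m\omega}.$$

This cannot hold for both values of $m$. Hence there are a unit vector $j$ and constants $c,t_0$ such that

$$\Pr\big(|S_{T,0}-S_{T,j}|\ge c\big)\ge c\qquad(T\ge t_0). \tag{15}$$

Return to $\Omega$, and let $e=c_1T^{-C_1-1}$ with $c_1$ small. The features on a cell at time $T$ depend only on data within distance $ChT$. For a cell in $\mathcal B(e)$ and small $b$, the target varies by less than $e^2/4$ on this region. Extending it by a constant, we may apply Lemma 1 with $\sigma=\varepsilon^2$.

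Since $p\ge1$, each cell has two active B-splines whose indices differ by $j$. On the corresponding translate of the event in (15), their coefficients differ by at least $ce^2$. This difference is a linear function of the polynomial piece that vanishes on constants, so $X\ge ce^2$ on the rescaled cell. The rescaled target is within $O(h)$ of a constant in $C^p$. By Lemma 2, the cell contributes at least $ch^{d-2\nu}e^{4k}$ to the squared error.

The ball $\mathcal B(e)$ contains at least $c(e/(hT))^d\ge h^{-d/2}$ cells with disjoint regions of dependence. By Hoeffding's inequality, the event occurs in a fixed fraction of them, except with probability $\exp(-ch^{-d/2})$. Summing over these cells gives (2). A union bound over $T\le h^{-b}$ completes the proof. □

### A.7 PROOF OF THEOREM 4

*Proof.* Let $I_0\subset J$ be a nondegenerate compact interval containing $y_0$ and the range of $f$.

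**A pointwise iteration.** For $y\in I_0$, start from $Z_0=0$ and $\tilde\theta_0=\theta_0$, and define

$$R_t(y)=D_{\tilde\theta_t}(Z_t(y))-y,\qquad Z_{t+1}=Z_t-\eta R_t\nabla D_{\tilde\theta_t}(Z_t),$$

$$\tilde\theta_{t+1}=\tilde\theta_t-\eta\lambda\int R_t(f)\,\nabla_\theta D_{\tilde\theta_t}(Z_t(f))\,d\mu .$$

The solution of $\dot Z=-(D(Z)-y)\nabla D(Z)$ from $0$ stays on the compact arc $\mathcal C$ of the gradient curve where $D\in I_0$. Choose $\varrho,\gamma>0$ so that $|\nabla_zD_\theta|^2\ge\gamma$ on the $2\varrho$-neighborhood of $\mathcal C\times\{\theta_0\}$. In this neighborhood,

$$R_{t+1}=(1-\eta|\nabla_zD|^2)R_t+O\big(\eta\lambda\|R_t\|_\infty+\eta^2\|R_t\|_\infty^2\big),$$

with constants independent of $\eta$ and $\lambda$. For small $\eta$ and $\lambda$, this gives $\|R_{t+1}\|_\infty\le(1-\eta\gamma/2)\|R_t\|_\infty$.

The movement after step $n$ is then at most $Ce^{-\gamma\eta n/2}$. This is below $\varrho$ once $\eta n$ exceeds a fixed time. Up to that time, the standard error bound for Euler's method keeps the iterates within $C(\eta+\lambda)\le\varrho$ of $\mathcal C\times\{\theta_0\}$. So they never leave the neighborhood, and $\|R_t\|_\infty\le Ce^{-ct}$.

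**Smoothness.** Differentiating $j\le p+1$ times in $y$ gives

$$Z^{(j)}_{t+1}=\big(I-\eta\nabla D\,\nabla D^\top-\eta R_t\nabla^2D\big)Z_t^{(j)}+\mathcal P_{j,t}.$$

Here the decoder derivatives are evaluated at $(Z_t,\tilde\theta_t)$, and $\mathcal P_{j,t}$ is a polynomial with bounded coefficients in the lower derivatives of $Z_t$. The matrix has norm at most $1+Ce^{-ct}$, so products of these matrices are bounded. Induction on $j$ gives

$$\|Z_t\|_{C^{p+1}}+\|R_t\|_{C^{p+1}}\le C(1+t)^C .$$

Interpolating with the bound on $\|R_t\|_\infty$ yields $\|R_t\|_{C^p}\le Ce^{-ct}$.

**Consistency.** For an $\mathbb R^F$-valued function $u$, put

$$\Pi_iu=M_i^{-1}\int w_im_iu^\top d\mu,\qquad\mathcal Ku=\sum_iw_i(\Pi_iu)^\top m_i .$$

Then $|\Pi_iu|\le C\|u\|_\infty$, and $\Pi_i$ returns the exact coefficients of every polynomial of degree at most $p$.

Let $T_iu$ be the degree-$p$ Taylor polynomial at $a_i$. By (3), $|\Pi_i(u-T_iu)|\le Ch^{p+1}\|u\|_{C^{p+1}}$. Since the weights sum to one,

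$$\mathcal Ku-u=\sum_iw_i(T_iu-u)+\sum_iw_i\big(\Pi_i(u-T_iu)\big)^\top m_i .$$

Leibniz's rule, Taylor's remainder and (3) give

$$\|\nabla^\nu(\mathcal Ku-u)\|_\infty\le Ch^{p+1-\nu}\|u\|_{C^{p+1}},\qquad\nu\le p. \tag{16}$$

The feature update in (1) is exactly $B_i\leftarrow B_i-\eta\Pi_i[(\hat f-f)\nabla D_\theta(z)]$. Set $\tilde B_{t,i}=\Pi_i(Z_t\circ f)$. These coefficients are uniformly bounded, and their features are $\mathcal K(Z_t\circ f)$. By (16) with $\nu=0$, the sequence $(\tilde B_t,\tilde\theta_t)$ satisfies (1) up to time $T$ with defect $O(T^Ch^{p+1})$. Its residual norms sum to at most $C+CT^Ch^{p+1}$.

**Conclusion.** For $T\le h^{-b}$ with $b$ small, shadowing gives $\|\Theta_T-\tilde\Theta_T\|\le CT^Ch^{p+1}$. By (3) and (16),

$$\|z_T-Z_T\circ f\|_{C^\nu}\le CT^Ch^{p+1-\nu}.$$

The chain rule gives the same bound, with a larger $C$, for $\hat f_T-D_{\tilde\theta_T}(Z_T\circ f)$. Finally, $D_{\tilde\theta_T}(Z_T\circ f)-f=R_T\circ f$, which is $O(e^{-cT})$ in $C^p$. □

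**Remark on truncation.** The last proof uses only that the weights are a nonnegative partition of unity, that (3) holds, and that $M_i\succeq ch^dI$. It therefore also covers anisotropic Gaussians with covariances comparable to $h^2I$. It covers truncation to a fixed number of nearest anchors as well, with derivatives taken away from the switching interfaces.
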